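\documentclass{amsart}
\usepackage{amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Majorizable monotone operators and their extensions in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A maximally monotone operator is majorizable if its minimal norm selection is bounded on bounded sets. This weakening of boundedness on bounded sets arose in N. Pischke's analysis of an algorithm of A. Moudafi. We ask whether it adds anything besides constraints: is a majorizable operator with domain $C$ the sum of the normal cone of $C$ and a maximally monotone operator that is bounded on bounded sets? We characterize the operators for which this holds, and we determine, in every Hilbert space, all pairs of a domain and a majorant that guarantee it. There are four kinds of domains. The admissible majorants are, respectively, arbitrary, $O(r)$, $o(r)$ and bounded. If a difference of two operators that are bounded on bounded sets is allowed, the representation always exists, with explicit bounds.
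\end{abstract}

\maketitle

\section{Introduction}

In \cite{Pis22}, Pischke gave a quantitative analysis of Moudafi's algorithm \cite{Mou15} for finding a point of
\[
\Gamma=\{x\in X\mid Tx\cap Sx\neq\emptyset\},
\]
where $T,S$ are maximally monotone operators on a real Hilbert space $X$. Moudafi requires $T$ to be bounded on bounded sets. The closing remark of \cite[Section 2]{Pis22} observes that it suffices to control the element $T^\circ x$ of minimal norm in $Tx$, that is, to have
\[
\norm{T^\circ x}\leq f(\norm{x})\quad\text{for all }x\in\dom T
\]
with a nondecreasing function $f$. Such an operator is called \emph{majorizable}, with \emph{majorant} $f$. This is the condition under which $T^\circ$ can be used in the bound extraction theorems of \cite{Pis24}. With an affine $f$, it is also a standard hypothesis for evolution problems (see, e.g., \cite{KM97}).

There is an evident source of majorizable operators that are not bounded on bounded sets. Take a maximally monotone $A$ that is bounded on bounded sets, and constrain it to a nonempty closed convex set $C$ by adding the normal cone:
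\[
T=A+N_C.
\]
We call operators of this form \emph{extendable}. Does the weaker hypothesis admit any others? For bounded majorants it does not. This follows quickly from a classical result.

\begin{theorem}[\cite{DF64}]\label{thm:DF}
Let $K\subseteq X$ be nonempty, bounded, closed and convex, and let $G\subseteq X\times K$ be monotone. For each $y\in X$ there is $w\in K$ such that $G\cup\{(y,w)\}$ is monotone.
\end{theorem}

For unbounded majorants, there are others already in the plane. Put $\varphi(t)=\sqrt{1+t^2}-2$ and $C=\mathbb{R}\times[0,\infty)$. The Karush--Kuhn--Tucker operator of the constraint $\varphi\leq0$,
\[
T(t,\lambda)=(\lambda\varphi'(t),-\varphi(t))+N_C(t,\lambda),
\]
is maximally monotone and has an affine majorant. If $T=A+N_C$, then $A=T$ in the interior of $C$, and so $(0,-\varphi(t))\in A(t,0)$ for all $t$. By monotonicity, any $w\in A(0,-1)$ would satisfy $\varphi(t)\leq-w_1t-w_2$ for all $t$, which is impossible. But $A$ must have full domain (Lemma \ref{lem:basic}).\\

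In this paper, we determine when majorizability implies extendability. Theorem \ref{thm:criterion} gives a necessary and sufficient condition for a single operator. The main result, Theorem \ref{thm:main}, identifies all pairs $(C,f)$ such that every maximally monotone operator with domain $C$ and majorant $f$ is extendable. The answer is given by the first row of the following table that applies to $C$ (see Definition \ref{def:sets} for the terms).
\begin{center}
\medskip
\begin{tabular}{lll}
domain $C$ & exact condition on $f$ & examples\\ \hline
uniformly continuous & none & bounded sets, solid paraboloids\\
well-positioned & $f(r)=O(r)$ & a quadrant\\
finitely well-positioned & $f(r)=o(r)$ & a half-plane\\
any other & $f(r)=O(1)$ & the positive cone of $\ell^2$
\end{tabular}
\medskip
\end{center}
All the counterexamples needed are subdifferentials. We also decide when the bound on $A$ can be chosen to depend on $C$ and $f$ alone. Finally, Theorem \ref{thm:difference} shows that the obstruction disappears for differences: every majorizable operator becomes extendable after adding a radial gradient.

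The closest earlier results known to us concern convex functions. Schulz and Schwartz \cite{SS79} characterized those that have a finite convex extension in finite dimensions. Vesel\'y and Zaj\'i\v{c}ek \cite{VZ10} studied extensions as differences of convex functions, which can exist when no convex extension does. The monotone problem has a different answer even for subdifferentials (see the notes after Theorem \ref{thm:main}). For operators whose domain has interior, formulas separating the normal cone from an individual value $Tx$ can be found in \cite{BY13}, but these do not give an operator outside of the domain. The idea of choosing a maximally monotone extension in the middle of all possible ones comes from the kernel average of Bauschke and Wang \cite{BW09}. We carry it out by a different construction.

\section{Bounded extensions, feasible directions and extendability}

We use the following standard facts (see \cite{BC17}). A maximally monotone operator has closed convex values, the closure of its domain is convex, and its graph is sequentially closed in the product of the strong and weak topologies. Subdifferentials of proper lower semicontinuous convex functions are maximally monotone. So is the sum of two maximally monotone operators if one has full domain. By Minty's theorem, $\{(x,v)\mid x-v=N(x+v)\}$ is the graph of a maximally monotone operator for every nonexpansive $N:X\to X$. We also need the Kirszbraun--Valentine theorem \cite{Val45}: a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

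\begin{definition}[\cite{Pis22,Pis24}]
A nondecreasing $f:[0,\infty)\to(0,\infty)$ is a \emph{majorant} of a maximally monotone operator $T$ if $\norm{T^\circ x}\leq f(\norm x)$ for all $x\in\dom T$. It is a \emph{uniform majorant} if $\norm v\leq f(\norm x)$ for all $(x,v)\in\gra T$. Accordingly, $T$ is called \emph{majorizable} or \emph{uniformly majorizable}.
\end{definition}

Thus uniform majorizability is the same as boundedness on bounded sets. The first lemma reduces extendability to extending one selection of $T$.

\begin{lemma}\label{lem:basic}
Let $T,A$ be maximally monotone and $C=\dom T$.
\begin{enumerate}
\item If $T$ is majorizable, then $C$ is closed and convex.
\item If $A$ is uniformly majorizable, then $\dom A=X$. Conversely, if $\dom A=X$ and $f$ is a majorant of $A$, then $f(\cdot+1)$ is a uniform majorant.
\item If $A$ is uniformly majorizable and $Ax\cap Tx\neq\emptyset$ for all $x\in C$, then $T=A+N_C$.
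\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $C\ni x_n\to x$, then $(T^\circ x_n)$ is bounded and has a weak cluster point in $Tx$. So $C$ is closed, and therefore convex.

(2) By (1), $K=\dom A$ is closed and convex. Maximality gives $Ax+N_Kx=Ax$, so boundedness forces $N_Kx=\{0\}$ on $K$. Hence $y-P_Ky=0$ for every $y\in X$. Conversely, for $0\neq v\in Ax$, monotonicity gives $\norm v\leq\norm{A^\circ(x+v/\norm v)}$.

(3) The operator $T$ is majorizable, so $C$ is closed and convex. Suppose that $w\in Ty$ lies outside $Ay+N_Cy$. This set is closed and convex since $Ay$ is weakly compact. Separation yields $d$ with
\[
\ip wd>\max_{a\in Ay}\ip ad\quad\text{and}\quad\ip nd\leq0\text{ for all }n\in N_Cy.
\]
The second condition places $d$ in the closure of $\bigcup_{t>0}t(C-y)$, and the first is stable under small changes of $d$. We may therefore assume that $y+td\in C$ for small $t>0$. Choose $a_t\in A(y+td)\cap T(y+td)$. Monotonicity of $T$ gives $\ip{a_t}d\geq\ip wd$. A weak cluster point of $a_t$ as $t\to0$ belongs to $Ay$, a contradiction. So $\gra T$ is contained in the monotone set $\gra(A+N_C)$, and maximality gives equality.
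\end{proof}

Pairs that are each compatible with a monotone set need not be compatible with one another. Nevertheless, a single extension is compatible with all of them up to a controlled error.

\begin{lemma}\label{lem:central}
Every monotone set $G\subseteq X\times X$ has a maximally monotone extension $A$ with the following property. If $y,w\in X$ and $c\geq0$ satisfy
\begin{equation}\label{eq:related}
\ip{y-x}{w-v}\geq-c\quad\text{for all }(x,v)\in G,
\end{equation}
then
\[
\ip{y-x}{w-v}\geq-c-\tfrac14\norm{y-w}^2\quad\text{for all }(x,v)\in\gra A.
\]
\end{lemma}
\begin{proof}
On the Hilbert sum $Z=X\oplus X\oplus\mathbb{R}$, make the assignments
\begin{align*}
(x+v,0,0)&\mapsto x-v&&\text{for }(x,v)\in G,\\
(y+w,\,y-w,\,2\sqrt c)&\mapsto y-w&&\text{for }(y,w,c)\text{ satisfying \eqref{eq:related}}.
\end{align*}
These do not increase distances, and in particular they are consistent. For two points of the first kind, this follows from monotonicity and the identity $\norm{a+b}^2-\norm{a-b}^2=4\ip ab$. For one point of each kind, it follows from the same identity and \eqref{eq:related}. For two points of the second kind, the second coordinate suffices.

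Extend the assignments to a nonexpansive $N:Z\to X$ and put $\gra A=\{(x,v)\mid x-v=N(x+v,0,0)\}$. Then $A$ is a maximally monotone extension of $G$. For $(x,v)\in\gra A$ we have
\[
\norm{(y-w)-(x-v)}^2\leq\norm{(y+w)-(x+v)}^2+\norm{y-w}^2+4c,
\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:bound}
Let $G\subseteq X\times X$ be monotone and let $m:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that for each $y\in X$ there is $w$ with $\norm w\leq m(\norm y)$ such that \eqref{eq:related} holds with $c=m(\norm y)^2$. Then $G$ has a maximally monotone extension $A$ with
\[
\norm v\leq\frac{2(s+m(2s))^2}{s},\qquad s=1+\norm x,
\]
for all $(x,v)\in\gra A$.
\end{lemma}
\begin{proof}
Take $A$ from Lemma \ref{lem:central} and let $0\neq v\in Ax$. Put $y=x+sv/\norm v$ and $\mu=m(2s)$. As $\norm y\leq2s$, the corresponding $w$ satisfies
\[
s(\mu-\norm v)\geq\ip{y-x}{w-v}\geq-\mu^2-\tfrac14(2s+\mu)^2.
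\]
Hence $s\norm v\leq s^2+2s\mu+\frac54\mu^2\leq2(s+\mu)^2$.
\end{proof}

To obtain a criterion in terms of $T$, we have to discard the inequalities in which the normal cone has the wrong sign. For a convex set $C$ and $y\in X$, put
\[
C_y=\{x\in C\mid x+t(y-x)\in C\text{ for some }t>0\}.
\]
Suppose that $0\in C$, and let $E$ be a subspace spanned by finitely many points of $C$. The interior $U_E$ of $C\cap E$ relative to $E$ is dense in $C\cap E$, and $U_E\subseteq C_y$ for all $y\in E$. Consequently,
\begin{equation}\label{eq:dense}
C_y\text{ is dense in }C\text{ for every }y\in\spn C.
\end{equation}

\begin{theorem}\label{thm:criterion}
For a majorizable operator $T$ with domain $C$, the following are equivalent.
\begin{enumerate}
\item $T$ is extendable.
\item There is a nondecreasing $m\geq0$ such that for every $y\in X$, some $w$ with $\norm w\leq m(\norm y)$ satisfies $\ip{y-x}{w-v}\geq0$ for all $x\in C_y$ and $v\in Tx$.
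\item There is a nondecreasing $m\geq0$ such that
\begin{equation}\label{eq:criterion}
\sum_{i=1}^np_i\ip{v_i}{y-x_i}\leq m(\norm y)\Big\lVert y-\sum_{i=1}^np_ix_i\Big\rVert
\end{equation}
whenever $y\in X$, $x_i\in C_y$, $v_i\in Tx_i$, $p_i\geq0$ and $\sum_ip_i=1$.
\end{enumerate}
If $T=A+N_C$, any uniform majorant of $A$ can serve as $m$.
\end{theorem}
\begin{proof}
For (1)$\Rightarrow$(2), take any $w\in Ay$ and use that $\ip n{y-x}\leq0$ for $x\in C_y$ and $n\in N_Cx$. Averaging gives (2)$\Rightarrow$(3). Under (3), the minimax theorem gives
\[
\max_{\norm w\leq m(\norm y)}\min_i\ip{y-x_i}{w-v_i}
=\min_p\Big(m(\norm y)\Big\lVert y-\sum_ip_ix_i\Big\rVert-\sum_ip_i\ip{v_i}{y-x_i}\Big)\geq0
\]
for every finite family, and (2) follows by weak compactness.

For (2)$\Rightarrow$(1), translate so that $0\in C$, and let $E$ and $U_E$ be as above. The set
\[
G_E=\{(z,P_ET^\circ z)\mid z\in U_E\}
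\]
is monotone. It satisfies the hypothesis of Lemma \ref{lem:bound} in the space $E$, with the vectors $P_Ew$. So $G_E$ has a maximally monotone extension on $E$ with a uniform majorant $m^*$ that does not depend on $E$. By Lemma \ref{lem:basic}(2), this extension has a selection $a_E:E\to E$.

Let $x,y\in C\cap E$ and $v\in Tx$. For $z\in U_E$, add the inequalities $\ip{y-z}{a_E(y)-T^\circ z}\geq0$ and $\ip{z-x}{T^\circ z-v}\geq0$ to get
\[
\ip{y-z}{a_E(y)}-\ip{z-x}{v}+\ip{2z-x-y}{T^\circ z}\geq0.
\]
Let $z\to(x+y)/2$. Since $T^\circ z$ stays bounded, we obtain
\begin{equation}\label{eq:aE}
\ip{y-x}{a_E(y)-v}\geq0.
\end{equation}

The maps $a_E\circ P_E$ are monotone on $X$ and satisfy $\norm{a_E(P_Ey)}\leq m^*(\norm y)$. Order the spaces $E$ by inclusion. By Tychonoff's theorem, a subnet converges pointwise weakly to a monotone map $a:X\to X$ with the same bound. From \eqref{eq:aE} and the maximality of $T$ we get $a(y)\in Ty$ for all $y\in C$. Now apply Lemma \ref{lem:basic}(2) and (3) to any maximally monotone extension of $a$.
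\end{proof}

\section{The shape of the domain and the growth of the majorant}

\subsection{Three properties of convex sets}

In this section $C$ is nonempty, closed and convex. We write $\sigma_C(u)=\sup_{x\in C}\ip ux$ for its support function and $\iota_C$ for its indicator function. Further, $V$ is the closed linear span of $C-C$, $\Sigma$ is the unit sphere of $V$, and $\overline B_r$ is the closed ball of radius $r$ about $0$.

\begin{definition}\label{def:sets}
The set $C$ is \emph{uniformly continuous} if $\min\{\sigma_C,R\}$ is uniformly continuous on $\Sigma$ for every $R>0$. It is \emph{finitely well-positioned} if there are $e_1,\dots,e_n\in X$ and $c\geq0$ with
\[
\norm x\leq c+\max_i\ip{e_i}x\quad\text{for all }x\in C,
\]
and \emph{well-positioned} if this is possible with $n=1$.
\end{definition}

The first property is a uniform version of the continuity of Gale and Klee \cite{GK59}, taken relative to the closed affine hull. The other two are forms of notions from \cite{MM12} and \cite{AET04}, respectively. All three are invariant under translations.

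In finite dimensions, uniform continuity means that $C$ has no boundary rays or asymptotes within its affine hull \cite{GK59}. There, every $C$ is finitely well-positioned. It is well-positioned exactly if $\dom\sigma_C$ has interior, that is, exactly if $C$ contains no line \cite[Corollary 13.4.2]{Roc70}.

\begin{lemma}\label{lem:uc}
If $0\in C$, the following are equivalent.
\begin{enumerate}
\item $C$ is uniformly continuous.
\item For every $R>0$ there are $\delta,K>0$ such that $\ip ux+\delta\norm x\leq K$ for all $x\in C$ and all $u\in\Sigma$ with $\sigma_C(u)\leq R$.
\item For every $R>0$ there is $\rho>0$ such that $\sigma_{C\cap\overline B_\rho}\geq\min\{\sigma_C,R\}$ on $\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (1). There is $\delta\in(0,\frac12]$ such that $\sigma_C(u')\leq R+1$ whenever $u,u'\in\Sigma$, $\sigma_C(u)\leq R$ and $\norm{u-u'}\leq2\delta$. For $0\neq x\in C$, let $u'$ be the normalization of $u+\delta x/\norm x$. This gives (2) with $K=2(R+1)$.

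Assume (2). Let $\delta,K$ belong to $2R$ and put $\rho=\max\{2R,K/\delta\}$. Suppose that
\[
\sigma_{C\cap\overline B_\rho}(u)<c<\min\{\sigma_C(u),R\}
\]
for some $u\in\Sigma$ and some $c$. Let $z$ have minimal norm in $\{x\in C\mid\ip ux\geq c\}$. Then $\norm z>\rho$ and $\ip uz=c$. Slater's condition holds, so $n=\lambda u-z\in N_Cz$ for some $\lambda\geq0$. Now
\[
0\leq\sigma_C(n)=\ip nz=\lambda c-\norm z^2,
\]
whence $\lambda\geq2\norm z$, $\norm n\geq\lambda/2$ and $\sigma_C(n/\norm n)\leq2R$. Applying (2) to $n/\norm n$ and $z$ gives $\delta\norm z\leq K$, a contradiction. So (3) holds.

Under (3), $\min\{\sigma_C,R\}$ agrees on $\Sigma$ with the Lipschitz function $\min\{\sigma_{C\cap\overline B_\rho},R\}$.
\end{proof}

Item (1) of the next lemma belongs to the theory in \cite{MM12}. We include a proof for the present form of the definitions.

\begin{lemma}\label{lem:wp}
Let $0\in C$.
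\begin{enumerate}
\item Let $W$ be the largest linear subspace contained in $C$, so that $C=(C\cap W^\perp)+W$. If $C$ is finitely well-positioned, then $\dim W<\infty$ and $C\cap W^\perp$ is well-positioned.
\item Let $u$ be a unit vector with $\sigma_C(u)=0$, and let $r,\delta>0$. If $C$ is not well-positioned, then $0$ lies in the closed convex hull of
\[
F=\{x\in C\mid\norm x=r,\ \ip ux>-\delta\}.
\]
If $C$ is not finitely well-positioned, the same holds for $\{x\in F\mid\norm{Px}<\delta\}$, for every orthogonal projection $P$ of finite rank.
\end{enumerate}
\end{lemma}
\begin{proof}
Being finitely well-positioned is equivalent to having $\norm x\leq c(1+\norm{Qx})$ on $C$ for some $c$ and some orthogonal projection $Q$ of finite rank.

(1) Every recession direction $d$ of $C$ satisfies $\norm d\leq c\norm{Qd}$, so $\dim W<\infty$. Put $C'=C\cap W^\perp$. The set $QC'$ is closed, by weak compactness. Suppose that it contains a line, and hence a line $\mathbb{R}e$ through $0$. Choose $x_n^\pm\in C'$ with $Qx_n^\pm=\pm ne$. Weak cluster points $d^\pm$ of $x_n^\pm/n$ are recession directions of $C'$ with $Qd^\pm=\pm e$. The recession direction $d^++d^-$ is annihilated by $Q$, so it is zero. Thus $d^+\in W\cap W^\perp$, contradicting $Qd^+=e\neq0$. So $QC'$ is well-positioned, and the same follows for $C'$.

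(2) Let $H=\{x\in C\mid\norm x=r\}$. If $0$ is not in the closed convex hull of $H$, there is $e$ with $\ip ex\geq r$ on $H$. By scaling, $\ip ex\geq\norm x$ for all $x\in C$ with $\norm x\geq r$, and $C$ is well-positioned. Otherwise, for every $\varepsilon>0$ some convex combination of points of $H$ has norm below $\varepsilon$. Since $\ip u\cdot\leq0$ on $C$, the points outside $F$ carry total weight at most $\varepsilon/\delta$. Discard them, renormalize, and let $\varepsilon\to0$.

If the last assertion fails, there is $e$ such that every $x\in H$ satisfies $\ip ex\geq\delta$, $\ip ux\leq-\delta$ or $\norm{Px}\geq\delta$. Let $Q$ project onto the span of $e$, $u$ and $\ran P$. Then $\norm{Qx}$ is bounded away from zero on $H$, and scaling shows that $C$ is finitely well-positioned.
\end{proof}

\subsection{The classification}

We consider the following conditions on $C$ and a nondecreasing $f:[0,\infty)\to(0,\infty)$, where $r\to\infty$.
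\begin{enumerate}[(a)]
\item $C$ is uniformly continuous.
\item $C$ is well-positioned and $f(r)=O(r)$.
\item $C$ is finitely well-positioned and $f(r)=o(r)$.
\item $f$ is bounded.
\end{enumerate}
We may move any $x_0\in C$ to the origin. When $T$ is given, we pass to $T(\cdot+x_0)-T^\circ x_0$, which has a zero at $0$ and the majorant $2f(r+\norm{x_0})$. When $T$ is to be constructed, we work with the majorant $f(\max\{r-\norm{x_0},0\})$ and translate back. Neither change affects (a)--(d) or extendability.

We first prove sufficiency. Case (d), which is essentially Theorem \ref{thm:DF}, is covered by the same argument.

\begin{lemma}\label{lem:sufficient}
Let $T$ be maximally monotone with domain $C$ and majorant $f$. If one of \textup{(a)--(d)} holds, then $T=A+N_C$ with $A$ uniformly majorizable. Under \textup{(a)}, \textup{(b)} or \textup{(d)}, a uniform majorant of $A$ can be chosen depending only on $C$ and $f$.
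\end{lemma}
\begin{proof}
We may assume that $0\in T0$. For $x\in C$, write $v=T^\circ x$. Then $\ip vx\geq0$. Also $v\in V$, because $Tx+V^\perp=Tx$. If $C=V$, then $T^\circ\circ P_V$ is monotone on $X$, and Lemma \ref{lem:basic}(2) and (3) apply to any maximally monotone extension of it. So let $C\neq V$.

It suffices to find, for each integer $R\geq1$, a vector $w_R$ and a number $M_R\geq0$ with
\begin{equation}\label{eq:S}
R\norm v\leq\ip{v-w_R}x+M_R\quad\text{for all }x\in C.
\end{equation}
Indeed, we then have $\ip{y-x}{w_R-v}\geq-M_R-R\norm{w_R}$ for $\norm y\leq R$. Lemma \ref{lem:bound} extends $\gra T^\circ$ to an operator $A$ with a uniform majorant determined by the numbers $M_R$ and $\norm{w_R}$, and Lemma \ref{lem:basic}(3) gives $T=A+N_C$.

Under (d), take $w_R=0$ and $M_R=R\sup f$.

Under (a) or (b), we have $\norm x\leq c+\ip ex$ on $C$ for some $c$ and $e$. For (a), this follows from Lemma \ref{lem:uc}(2), since $C\neq V$ makes $\sigma_C$ finite at some point of $\Sigma$. Hence it is enough to find $M$, depending on $R$, $C$ and $f$, with
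\begin{equation}\label{eq:S2}
R\norm v\leq\ip vx+M(1+\norm x),
\end{equation}
and to set $w_R=-Me$ and $M_R=M(1+c)$. Under (b), \eqref{eq:S2} is immediate. Under (a), take $\delta,K,\rho$ for $R$ from Lemma \ref{lem:uc}, and suppose that $v\neq0$. If $\sigma_C(v/\norm v)\leq R$, then $\norm x\leq K/\delta$ and $\norm v\leq f(K/\delta)$. Otherwise there is $z\in C\cap\overline B_\rho$ with
\[
R\norm v\leq\ip vz\leq\ip vx+\ip{T^\circ z}{z-x}\leq\ip vx+f(\rho)(\rho+\norm x).
\]
In both cases \eqref{eq:S2} follows.

Finally, assume (c) and take $W$ from Lemma \ref{lem:wp}(1). Put $W_1=\spn P_W(\ran T)$ and $W_0=W\cap W_1^\perp$. Decompose $x\in C$ as
\[
x=x'+\ell_1+\ell_0,\qquad x'\in C\cap W^\perp,\quad\ell_1\in W_1,\quad\ell_0\in W_0,
\]
and put $\tau=\norm{x'}+\norm{\ell_1}$. Since $W_0\perp\ran T$, maximality makes $T$ invariant under translations by $W_0$. Thus $\norm v\leq f(\tau)$. By Lemma \ref{lem:wp}(1), there are $e\in W^\perp$ and $c\geq0$ such that $\norm{x'}\leq c+\ip ex$ for all $x\in C$.

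As $0\in\ran T$ and $\dim W_1<\infty$, there are finitely many $(z_i,q_i)\in\gra T$ such that the convex hull of the $P_Wq_i$ contains a closed ball of $W_1$. Let $b$ be its center and $\gamma>0$ its radius, and let $K$ bound all $\norm{z_i}$ and $\norm{q_i}$. For each $x$, some $i$ satisfies $\ip{q_i}{\ell_1}\geq\ip bx+\gamma\norm{\ell_1}$. Monotonicity gives
\begin{align*}
\ip vx&\geq\ip{q_i}x-K\norm v-K^2\\
&\geq\ip bx+\gamma\tau-(K+\gamma)\norm{x'}-K\norm v-K^2.
\end{align*}
With $w_R=b-(K+\gamma)e$, we conclude that
\[
\ip{v-w_R}x-R\norm v\geq\gamma\tau-(K+R)f(\tau)-K^2-(K+\gamma)c.
\]
The right-hand side is bounded below because $f(\tau)=o(\tau)$. This proves \eqref{eq:S}.
\end{proof}

For the converse, we add up convex functions that become active further and further out in $C$.

\begin{lemma}\label{lem:sum}
Let $r_k>0$ increase to infinity. Let $g_k:X\to[0,\infty)$ be convex, $K_k$-Lipschitz and zero on $C\cap\overline B_{r_k}$, where $K_1+\dots+K_k\leq f(r_k)$. Then $T=\partial(\iota_C+\sum_{k\geq1}g_k)$ is maximally monotone with domain $C$ and majorant $f$. Moreover,
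\[
\partial g_1(x)+\dots+\partial g_k(x)\subseteq Tx\quad\text{for }x\in C\cap\overline B_{r_{k+1}}.
\]
\end{lemma}
\begin{proof}
The function is convex, lower semicontinuous and finite exactly on $C$. A point $x\in C\cap\overline B_{r_{k+1}}$ minimizes every $g_j$ with $j>k$, which gives the inclusion. Hence $\norm{T^\circ x}\leq f(r_k)\leq f(\norm x)$ if $r_k<\norm x\leq r_{k+1}$. Likewise, $T^\circ x=0$ if $\norm x\leq r_1$.
\end{proof}

\begin{lemma}\label{lem:counter1}
If $C$ is not uniformly continuous and $\limsup_{r\to\infty}f(r)/r=\infty$, then some subdifferential with domain $C$ and majorant $f$ is not extendable.
\end{lemma}
\begin{proof}
Assume that $0\in C$, and let $R$ be a number for which Lemma \ref{lem:uc}(3) fails. Write $L_k=f(r_k)/2$ and $\Lambda_k=\sum_{j<k}L_j$. We choose the radii $r_k\geq1$ recursively so that $r_{k+1}\geq2r_k$ and
\begin{equation}\label{eq:Lk}
L_k\geq k(1+\Lambda_k)r_k.
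\end{equation}
There are $u_k\in\Sigma$ with
\[
c_k:=\sigma_{C\cap\overline B_{r_k}}(u_k)<\min\{\sigma_C(u_k),R\}.
\]
Since $\Lambda_k+L_k\leq f(r_k)$, Lemma \ref{lem:sum} applies to $g_k=L_k\max\{\ip{u_k}\cdot-c_k,0\}$. Let $T$ be the resulting operator.

Choose $y_k\in\spn C$ with $\norm{y_k}\leq R+2$ and $\ip{u_k}{y_k}\geq R+1$. Start at a maximizer of $\ip{u_k}\cdot$ on $C\cap\overline B_{r_k}$, and move slightly towards a point of $C$ with a larger value. This gives $x_k\in C$ with
\[
\norm{x_k}<2r_k\quad\text{and}\quad c_k<\ip{u_k}{x_k}<R.
\]
By \eqref{eq:dense}, we may take $x_k\in C_{y_k}$. Lemma \ref{lem:sum} provides $v_k\in Tx_k$ with $\norm{v_k-L_ku_k}\leq\Lambda_k$. If $T$ were extendable, \eqref{eq:criterion} with $n=1$ would give
\[
L_k\leq L_k\ip{u_k}{y_k-x_k}\leq\big(\Lambda_k+m(R+2)\big)(R+2+2r_k).
\]
This contradicts \eqref{eq:Lk} for large $k$.
\end{proof}

For slower majorants we violate \eqref{eq:criterion} with families of distant points whose barycenters stay bounded.

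\begin{lemma}\label{lem:counter2}
Let $C$ be neither an affine subspace nor well-positioned, and let $f$ be unbounded.
\begin{enumerate}
\item No single function $m$ satisfies \eqref{eq:criterion} for all subdifferentials with domain $C$ and majorant $f$.
\item If $\limsup_{r\to\infty}f(r)/r>0$, or if $C$ is not finitely well-positioned, then one of these subdifferentials is not extendable.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a point outside $C$ in the closed affine hull of $C$, and move its projection onto $C$ to the origin. Then $0\in C$, and $\sigma_C(u)=0$ for some $u\in\Sigma$. Choose radii with
\[
r_1\geq3,\quad r_{k+1}\geq3r_k,\quad f(r_1)\geq4,\quad f(r_{k+1})\geq2f(r_k),
\]
and put $L_k=f(r_k)/4$. If $\limsup f(r)/r>0$, we also arrange that $L_k\geq\gamma r_k$ for a fixed $\gamma>0$. Otherwise put $\gamma=1$. Fix $y\in\spn C$ with $\ip uy\geq4/\gamma$. Then $\ip u{y-x}\geq4/\gamma$ for all $x\in C$.

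By Lemma \ref{lem:wp}(2), there are finite sets $F_k\subseteq C$ such that $\norm x=2r_k$ and $L_k\ip ux>-1$ on $F_k$, and such that the convex hull of $F_k$ contains a point of norm less than $1$. Let $P_k$ project onto $\spn F_k$. If $C$ is not finitely well-positioned, choose the sets recursively so that also $\norm{P_jx}<1$ for $x\in F_k$ and $j<k$. Put
\[
h_k(x)=L_k\ip ux+\frac{\norm{P_kx}}{r_k}-1,\qquad g_k=\max\{h_k,0\}.
\]
Lemma \ref{lem:sum} applies with $K_k=2L_k$, and it still applies if all but one of the $g_k$ are replaced by zero. So the operators
\[
T=\partial\Big(\iota_C+\sum_kg_k\Big)\quad\text{and}\quad T_k=\partial(\iota_C+g_k)
\]
have domain $C$ and majorant $f$.

Keeping these operators fixed, use \eqref{eq:dense} to move the points of $F_k$ slightly into $C_y$. We can do so while retaining $\norm x<3r_k$ and $h_k(x)>0$ on $F_k$, as well as a convex combination of norm less than $1$. If $C$ is not finitely well-positioned, we also retain $h_j(x)<0$ on $F_k$ for $j<k$. Now, if an operator satisfies \eqref{eq:criterion} and has values $v_x$ at the points $x\in F_k$, then
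\begin{equation}\label{eq:test}
\min_{x\in F_k}\ip{v_x}{y-x}\leq m(\norm y)(\norm y+1).
\end{equation}
The right-hand side does not depend on $k$.

Where $h_j\leq0$, the function $g_j$ has the subgradient $0$. Where $h_j>0$, it has a subgradient $L_ju+\xi$ with $\norm\xi\leq1/r_j$. So for each $x\in F_k$ there is $v_x\in\partial g_k(x)\subseteq T_kx$ with
\[
\ip{v_x}{y-x}\geq4L_k/\gamma-\norm y-3.
\]
Since $L_k\to\infty$, comparison with \eqref{eq:test} proves (1). If $C$ is not finitely well-positioned, the same vectors $v_x$ belong to $Tx$, and so $T$ is not extendable.

Finally, suppose that $L_k\geq\gamma r_k$ for all $k$. For $x\in F_k$, adding the above subgradients for $j\leq k$ gives $v_x=\lambda u+\xi\in Tx$ with $\lambda\geq L_k$ and $\norm\xi\leq\sum_j1/r_j\leq1$. Hence
\[
\ip{v_x}{y-x}\geq4r_k-\norm y-3r_k=r_k-\norm y,
\]
and \eqref{eq:test} again fails for large $k$.
\end{proof}

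\begin{theorem}\label{thm:main}
Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $f:[0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item Every maximally monotone operator with domain $C$ and majorant $f$ equals $A+N_C$ for some maximally monotone $A$ that is bounded on bounded sets.
\item Every subdifferential with domain $C$ and majorant $f$ has such a representation.
\item At least one of the following holds:
\begin{enumerate}[\upshape(a)]
\item $C$ is uniformly continuous;
\item $C$ is well-positioned and $f(r)=O(r)$;
\item $C$ is finitely well-positioned and $f(r)=o(r)$;
\item $f$ is bounded.
\end{enumerate}
\end{enumerate}
Moreover, the operators $A$ in \textup{(1)} can be chosen with a common uniform majorant if and only if \textup{(a)}, \textup{(b)} or \textup{(d)} holds.
\end{theorem}
\begin{proof}
Lemma \ref{lem:sufficient} gives (3)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is trivial. Suppose that (a)--(d) all fail. Then $f$ is unbounded and $C$ is not uniformly continuous. In particular, $C$ is not an affine subspace. Put $\ell=\limsup_{r\to\infty}f(r)/r$. If $\ell=\infty$, Lemma \ref{lem:counter1} refutes (2). If $0<\ell<\infty$, then $C$ is not well-positioned. If $\ell=0$, then $C$ is not even finitely well-positioned. In both of these cases, Lemma \ref{lem:counter2}(2) refutes (2).

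Under (a), (b) or (d), Lemma \ref{lem:sufficient} provides a common uniform majorant. If only (c) holds, then $f$ is unbounded and $C$ is neither affine nor well-positioned. A common uniform majorant is then excluded by Lemma \ref{lem:counter2}(1) and the last sentence of Theorem \ref{thm:criterion}.
\end{proof}

We note two consequences.
\begin{enumerate}
\item Suppose that only $f$ is prescribed. On the real line, all operators with majorant $f$ are extendable. For $2\leq\dim X<\infty$, this is true exactly if $f(r)=o(r)$. For $\dim X=\infty$, it is true exactly if $f$ is bounded. In the last two cases, a half-space shows necessity.
\item A subdifferential can be extendable although $A$ cannot be chosen as a subdifferential. On $C=\{(s,t)\in\mathbb{R}^2\mid s\leq0\}$, let
\[
g(s,t)=\sum_{k\geq1}\max\{s-1+2^{-k}t,0\}.
\]
Then $\partial(\iota_C+g)$ has a logarithmic majorant, so it is extendable by (c). For each $n$, however, $g$ agrees on a nonempty open subset of $C$ with the affine function $\sum_{k\leq n}(s-1+2^{-k}t)$, whose value at $(2,0)$ is $n$. So $g|_C$ has no finite convex extension to the plane.
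\end{enumerate}

\begin{remark}[For logicians]
In cases (a), (b) and (d), Lemmas \ref{lem:bound} and \ref{lem:sufficient} explicitly transform a majorant of $T$ and the constants attached to $C$ into a uniform majorant of $A$. The operator $A$ itself is obtained by a choice principle, and we make no claim about its computability. In case (c), the bound also involves the numbers $\gamma$ and $K$, which measure how far the range of $T$ is from being degenerate. The last part of Theorem \ref{thm:main} shows that some information beyond the majorant is unavoidable there, already on a half-plane.
\end{remark}

\subsection{An application to differences of monotone operators}

The set $\Gamma$ does not change if the same everywhere defined single-valued operator is added to $T$ and $S$. This freedom removes the restrictions of Theorem \ref{thm:main}. The following result is an operator counterpart of the extension results for differences of convex functions in \cite{VZ10}.

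\begin{theorem}\label{thm:difference}
Let $T$ be maximally monotone with domain $C$ and $0\in T0$. Suppose that
\[
\norm{T^\circ x}\leq(1+\norm x)\beta(\norm x)\quad\text{for all }x\in C,
\]
where $\beta\geq1$ is continuous and nondecreasing, and put $Dx=\beta(\norm x)x$. Then
\[
T=A-D+N_C
\]
for a maximally monotone $A$ with the uniform majorant $r\mapsto32(1+r)\beta(5+5r)$.

Consequently, a maximally monotone operator is majorizable if and only if it has the form $A-D+N_C$ with $C$ closed and convex, $A$ and $D$ maximally monotone and bounded on bounded sets, and $D$ single-valued.
\end{theorem}
\begin{proof}
The map $D$ is the gradient of the convex function $x\mapsto\int_0^{\norm x}t\beta(t)\,dt$, so $D$ and $T+D$ are maximally monotone. Let $G=\{(x,T^\circ x+Dx)\mid x\in C\}$. For $(x,v)\in G$ and $y\in X$, write $r=\norm x$ and $R=\norm y$. Then
\[
\ip{y-x}{-v}\geq\beta(r)\big(r^2-R(1+2r)\big).
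\]
The right-hand side is nonnegative for $r\geq2R+1$, and it is at least $-\beta(2R+1)(R^2+R)$ otherwise. So Lemma \ref{lem:bound} applies with $w=0$ and $m(R)=(R+1)\sqrt{\beta(2R+1)}$. For $s\geq1$ we have $s+m(2s)\leq4s\sqrt{\beta(5s)}$, which gives the stated uniform majorant. Lemma \ref{lem:basic}(3) yields $T+D=A+N_C$.

Every majorizable operator satisfies the hypotheses after a translation of its graph. Conversely, if $T=A-D+N_C$, then $A^\circ-D$ is a selection of $T$ on $C$ that is bounded on bounded sets.
\end{proof}

In particular, if $T$ has an affine majorant, then $D$ can be taken to be a multiple of the identity and $A$ has linear growth. The example in the introduction shows that $D$ cannot be omitted even then. For any majorizable $T$ and any maximally monotone $S$, we obtain
\[
\Gamma=\{x\in X\mid(A+N_C)x\cap(S+D)x\neq\emptyset\}.
\]
So majorizability admits strictly more operators than boundedness on bounded sets combined with a convex constraint, but the two hypotheses describe the same differences $T-S$.

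\end{document}
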